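\documentclass[11pt,peerreview]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\sf E}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cG}{{\cal G}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{Sharp Bounds on the Expected and Typical Network Failure Probability of a Random Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a uniformly random graph with $k$ vertices and $n$ edges, and let its edges fail independently with probability $\epsilon$. Yano and Wadayama bounded the expectation of the probability $P_f$ that the surviving graph is disconnected. We give matching upper and lower bounds: as $k\to\infty$, uniformly in $n$ and $\epsilon$, the expectation equals $(1+O(\ln k/k))(1-e^{-\Lambda})$, where $\Lambda$ is the expected number of vertices left isolated. Since the expectation can far exceed the typical value, we also determine $P_f$ for the sampled graph itself. For every $n=n(k)$, with probability tending to one, $1-P_f=\bigl(\prod_v(1-\epsilon^{d_v})\bigr)^{1+O(k/n)}$ for all $\epsilon\in(0,1)$ simultaneously, where $d_v$ is the degree of $v$. Both uniform error terms have the best possible order, except that the second formula is exact when $G$ has an isolated vertex. The proofs replace the union bound over cut-sets by correlation inequalities for independent variables placed on the vertices.
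\end{abstract}

\section{Introduction}
\subsection{Background}

A basic measure of the robustness of a network is its chance of staying connected when links break. Suppose that the edges of a graph $G$ fail independently with probability $\epsilon\in(0,1)$. The {\em network failure probability} $P_f(G,\epsilon)$ is the probability that the surviving spanning subgraph is disconnected, and $1-P_f(G,\epsilon)$ is the {\em all-terminal reliability}. Exact evaluation is $\#{\cal P}$-hard \cite{PB}, although both quantities admit randomized approximation schemes \cite{Karger,GJ}.

Yano and Wadayama \cite{YW} studied $P_f$ on the ensemble $\cG_{k,n}$ of graphs with $k$ vertices and $n$ edges. Put $N=\binom k2$ and
\[
f(m)=\binom Nn^{-1}\sum_{j=0}^n\binom mj\binom{N-m}{n-j}\epsilon^j ,\qquad \Lambda=kf(k-1).
\]
Thus $f(m)$ is the probability that $m$ given vertex pairs carry no surviving edge, and $\Lambda$ is the expected number of vertices left isolated. Their main theorem can be written as
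\begin{equation}\label{yw}
\E[P_f(G,\epsilon)]\le \frac12\sum_{s=1}^{k-1}\binom ks f(s(k-s)),
\end{equation}
and they also give a lower bound. For $k\ge3$ the right side of (\ref{yw}) is at least $\Lambda$, so it gives no information once $\Lambda\ge1$.

The ensemble average is tied to classical work on connectivity. Erd\H{o}s and R\'enyi \cite{ER} found the limiting probability in the critical window. Stepanov \cite{Step}, Bender, Canfield and McKay \cite{BCM}, and van der Hofstad and Spencer \cite{HS} obtained asymptotics in ranges where connectivity is rare.

Less is known about an individual graph. Brown, Kolokolnikov and Kooij \cite{BKK} proposed approximations that use only the degrees and tested them numerically. Hitting time theorems, such as that of Diskin and Geisler \cite{DG} for regular graphs with suitable expansion, identify isolated vertices as the obstruction to connectivity. They control $P_f$ up to an additive $o(1)$, which gives no relative accuracy when $P_f$ or $1-P_f$ is small. Bencs, Borb\'enyi and Csikv\'ari \cite{BBC} recently proved that, for fixed $\epsilon$, the exponential rate of the reliability converges along locally convergent sequences of connected bounded-degree graphs, and they computed it for locally tree-like regular graphs. This does not cover $\cG_{k,n}$, whose degrees are unbounded when it is likely to be connected.

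\subsection{Main contributions}

We first replace (\ref{yw}) by matching upper and lower bounds. Theorem \ref{expected} states that, for all sufficiently large $k$, all $n$ and all $\epsilon$,
\begin{equation}\label{main1}
\E[P_f(G,\epsilon)]=\Bigl(1+O\Bigl(\frac{\ln k}{k}\Bigr)\Bigr)(1-e^{-\Lambda}),
\end{equation}
with an absolute implied constant. The leading term is the one familiar from \cite{ER}. The contribution is the uniform relative error, whose order is optimal.

The expectation need not describe a typical network (Corollary \ref{gap}). Our principal result therefore concerns the sampled graph. Let $d_v$ be the degree of $v$ and put $\Pi=\prod_v(1-\epsilon^{d_v})$. Theorem \ref{typical} states that there is an absolute constant $C$ such that, for every $n=n(k)$, with probability tending to one,
\begin{equation}\label{main2}
1-\Pi^{1-1/k}\le P_f(G,\epsilon)\le 1-\Pi^{1+Ck/n}\qquad\text{for all }\epsilon\in(0,1).
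\end{equation}
Hence the degree sequence determines both $P_f$ and $\ln(1-P_f)$ to relative error $O(k/n)$, however close $P_f$ is to $0$ or $1$. For graphs without isolated vertices, the order $k/n$ in the exponent is optimal at every density (Theorem \ref{tight}). The left inequality in (\ref{main2}) is elementary and holds for every graph. The work lies in the right inequality, for which we know no earlier result of this uniformity. With an extra error of order $\ln k/k$, the same bounds hold for all expanders of sufficiently large degree (Theorem \ref{expander}). This includes ensembles with prescribed large and comparable degrees, and so partly answers a question on non-uniform degrees raised in \cite{YW}.

Several tools are borrowed. Lemma \ref{heights} is a probabilistic form of Merino's theorem \cite{Merino} on Dhar's burning test \cite{Dhar}, and a similar conditioning is used on complete graphs in \cite{HS}. Lemma \ref{linear} rests on the live-edge argument of Kempe, Kleinberg and Tardos \cite{KKT}. Bounding reliability by a product over cuts goes back to Esary and Proschan \cite{EP}. We take such a product only after the isolated vertices have been factored out exactly, which gains a factor of the order of the degree.

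\section{Preliminaries}
\subsection{Ensemble and notation}

The ensemble $\cG_{k,n}$, $1\le n\le N$, is uniform on the simple graphs with $n$ edges on a fixed set $V$ of $k$ vertices. Its average degree is $d=2n/k$. We write {\em w.h.p.} for ``with probability tending to one as $k\to\infty$,'' where $n=n(k)$ is arbitrary. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

For a graph $G$, let $\delta$ and $\Delta$ be the minimum and maximum degrees and $A$ the adjacency matrix. For $S\subseteq V$, let $d_S(v)$ be the number of neighbors of $v$ in $S$, let $\partial S$ be the cut-set between $S$ and $V\setminus S$, and let $\tau(S)$ count the spanning trees of the induced graph $G[S]$. Let $\cC$ be the family of sets $S$ with $2\le|S|\le k/2$ and $G[S]$ connected. Put
\[
R=1-P_f,\quad p=1-\epsilon,\quad x_v=\epsilon^{d_v},\quad W=\sum_vx_v,\quad D=-\ln\Pi,\quad \lambda=\Delta\ln(1/\epsilon).
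\]
For a graph without isolated vertices and any integer $j\ge1$,
\begin{equation}\label{basic}
W\le D,\qquad D\ge-k\ln(1-e^{-\lambda}),\qquad p\le\frac\lambda\Delta,\qquad \frac{p}{1-\epsilon^j}\le p+\frac1j .
\end{equation}

We use the Chernoff and Bernstein bounds, which also hold for hypergeometric variables \cite{Hoef}. We also use Harris's inequality \cite{Harris}: increasing events determined by independent real variables are positively correlated.

\subsection{Vertex heights}

Assume that $G$ has no isolated vertex. Give the vertices independent {\em heights} $h_v\in\{0,\ldots,d_v-1\}$ with
\[
\Pr[h_v<j]=\phi_v(j):=\frac{\epsilon^{-j}-1}{\epsilon^{-d_v}-1},\qquad 0\le j\le d_v .
\]
A nonempty set $S$ is {\em blocked} if $h_v<d_S(v)$ for all $v\in S$. For $r\in V$, let $Q_r$ be the probability that no subset of $V\setminus\{r\}$ is blocked. This event is increasing in the heights. Since $\Pr[h_v=j]$ is proportional to $\epsilon^{-j}$, the probability $Q_r$ is nondecreasing in $\lambda$.

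\begin{lemma}\label{heights}
For every $r$ we have $R=Q_r\prod_{v\ne r}(1-x_v)$. In particular, $\Pi Q_r\le R\le\Pi^{1-1/k}$.
\end{lemma}
\begin{proof}
Explore the surviving component of $r$. Initially only $r$ is discovered. In each step we {\em process} the discovered, unprocessed vertex of smallest label: we test every edge from it to an undiscovered vertex, and discover that vertex if the edge survives.

No edge is tested twice. We may therefore generate the exploration from independent variables $\xi_v$ with $\Pr[\xi_v>j]=\epsilon^j$, by discovering $v$ when $\xi_v$ of its neighbors have been processed. The final undiscovered set $S$ satisfies $\xi_v>d_v-d_S(v)$ for all $v\in S$. It contains every subset of $V\setminus\{r\}$ with this property, because no vertex of such a subset can be the first of that subset to be discovered.

Connectivity requires $\xi_v\le d_v$ for all $v\ne r$, which has probability $\prod_{v\ne r}(1-x_v)$. Given this event, the variables $d_v-\xi_v$ are independent and have the law of the heights. This proves the identity. If $d_r=\Delta$, then $1-x_r\ge\Pi^{1/k}$, which gives the upper bound.
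\end{proof}

The exploration run with $\xi_v=d_v-h_v$ will be called the {\em conditioned exploration}. Its final discovered set is increasing in the heights, and its final undiscovered set is empty or blocked.

\subsection{Comparison with a determinant}

A subscript $U$ on a matrix denotes the principal submatrix indexed by $U$.

\begin{lemma}\label{linear}
Let $T=\mathrm{diag}(t_v)$ with $0\le t_v\le1/d_v$. Replace the heights by independent $g_v\in\{0,\ldots,d_v\}$ with $\Pr[g_v<j]=jt_v$ for $0\le j\le d_v$. Then, for $U\subseteq V$, the probability that no subset of $U$ is blocked equals $\det(I-TA)_U$.
\end{lemma}
\begin{proof}
Mark all vertices outside $U$ and process marked vertices one at a time. We compare two rules for marking $v\in U$.

Under the first rule, $v$ is marked as soon as it has at most $g_v$ unprocessed neighbors. All vertices are eventually marked exactly when no subset of $U$ is blocked.

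Under the second rule, each $v\in U$ independently points to at most one neighbor, choosing each with probability $t_v$. It is marked as soon as it does not point to an unprocessed vertex. All vertices are eventually marked exactly when the pointers form no directed cycle in $U$.

Under either rule, $v$ is initially unmarked with probability $d_vt_v$. When the number of unprocessed neighbors of an unmarked vertex falls from $j$ to $j-1$, that vertex is marked with conditional probability $1/j$, independently of the others. The two processes thus have the same law. Distinct pointer cycles are vertex-disjoint, so inclusion--exclusion over them is the permutation expansion of $\det(I-TA)_U$.
\end{proof}

Convexity gives $j\phi_v(1)\le\phi_v(j)\le j/d_v$. Put $T_0=\mathrm{diag}(1/d_v)$ and $T_1=\mathrm{diag}(\phi_v(1))$. Generating $h_v$ and $g_v$ from a common uniform variable, we obtain
\begin{equation}\label{sandwich}
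\det(I-T_0A)_{V\setminus\{r\}}\le Q_r\le\det(I-T_1A)_{V\setminus\{r\}} .
\end{equation}

\section{Reliability of expanding graphs}

In this section the graph is fixed. The following definition allows vertices of very small degree, which occur near the connectivity threshold.

\begin{definition}
Let $0<\gamma\le1$. A graph with $k\ge4$ vertices is a {\em $\gamma$-expander} if it has no isolated vertex and $|\partial S|\ge\gamma\Delta|S|$ for every $S\in\cC$.
\end{definition}

Such a graph is connected. Taking $|S|=2$ shows that every edge has an endpoint of degree at least $\gamma\Delta$.

\subsection{A bound from spanning trees}

\begin{lemma}\label{small}
If $G$ is a $\gamma$-expander and $d_r=\Delta$, then $-\ln Q_r\le\ln k+4k/(\gamma^3\Delta)$ for every $\epsilon$.
\end{lemma}
\begin{proof}
Let $1=\nu_1>\nu_2\ge\cdots\ge\nu_k$ be the eigenvalues of $T_0A$. By (\ref{sandwich}) and the matrix-tree theorem in its normalized form \cite{Chung},
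\[
Q_r\ge\frac{\tau(V)}{\prod_{v\ne r}d_v}=\frac{d_r}{\sum_vd_v}\prod_{i\ge2}(1-\nu_i)\ge\frac1k\prod_{i\ge2}(1-\nu_i).
\]
If $|S|\le k/2$, summing over the components of $G[S]$ gives $|\partial S|\ge\gamma\sum_{v\in S}d_v$. So the conductance is at least $\gamma$, and Cheeger's inequality \cite{Chung} gives $1-\nu_2\ge\gamma^2/2$. Hence, for $i\ge2$,
\[
-\ln(1-\nu_i)\le\nu_i+\frac{\nu_i^2}{1-\nu_i}\le\nu_i+\frac{2\nu_i^2}{\gamma^2}.
\]
It remains to note that $\sum_{i\ge2}\nu_i=-1$ and
\[
\sum_i\nu_i^2=\sum_{uw\in E(G)}\frac2{d_ud_w}\le\frac2{\gamma\Delta}\sum_{uw\in E(G)}\Bigl(\frac1{d_u}+\frac1{d_w}\Bigr)=\frac{2k}{\gamma\Delta}.\qedhere
\]
\end{proof}

\subsection{A bound from cut-sets}

When $\lambda$ is large, $D$ may be tiny, and we need an error proportional to $D$. We begin with a counting lemma.

\begin{lemma}\label{maps}
If $G[S]$ is connected, then $\prod_{u\in S}d_S(u)\le8^{|S|}\tau(S)$.
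\end{lemma}
\begin{proof}
The product counts the maps $\sigma:S\to S$ that send each vertex to a neighbor. Given $\sigma$, choose a set $B$ with one vertex from each of its cycles, and delete the arcs leaving $B$. What remains is a forest. Each of its trees is directed toward its unique vertex in $B$ and contains exactly one vertex of $\sigma(B)$. Extend the forest to a spanning tree of $G[S]$. This tree, the subset of added edges, $B$ and $\sigma(B)$ together determine $\sigma$.
\end{proof}

\begin{lemma}\label{large}
There are $\Delta_0,\lambda_0$, depending only on $\gamma$, such that every $\gamma$-expander with $\Delta\ge\Delta_0$ satisfies $R\ge\Pi^{1+6/\Delta}$ whenever $\lambda\ge\lambda_0$.
\end{lemma}
\begin{proof}
Put $\kappa=\gamma^2/4$ and $\Delta_0=8/\gamma^2$. Choose $\lambda_0\ge5/\gamma$ so that $64\lambda e^{-\kappa\lambda}\le1/2$ for all $\lambda\ge\lambda_0$.

{\em Step 1: cut-set sizes.} Let $S\in\cC$ have size $s$, and let $v$ be a vertex of $S$ with the least degree $d_v$. We claim that $|\partial S|\ge d_v+\kappa\Delta s$, that is,
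\begin{equation}\label{cut}
\epsilon^{|\partial S|}\le x_ve^{-\kappa\lambda s}.
\end{equation}
If $s\ge2/\gamma$, then $|\partial S|\ge\gamma\Delta s\ge\Delta+\gamma\Delta s/2$. If $s<2/\gamma$, take a neighbor $w$ of $v$ in $S$. Since $d_w\ge d_v$, we have $d_w\ge\gamma\Delta$. Hence $|\partial S|\ge d_v+d_w-2s\ge d_v+\gamma\Delta/2\ge d_v+\kappa\Delta s$.

{\em Step 2: weighted trees.} Put $b_u=p/(1-x_u)$, so that $b_u\le\lambda/\Delta+1/d_u$ by (\ref{basic}). A vertex $w$ has fewer than $\ell=\lceil2/\gamma\rceil$ neighbors of degree at most $\gamma\Delta/2$. Otherwise $w$ and $\ell$ of them would form a set in $\cC$ whose cut-set has size at most $\Delta+\ell\gamma\Delta/2\le\ell\gamma\Delta$, contrary to expansion. Consequently
\[
\sum_{u\sim w}b_u\le\lambda+\ell+2/\gamma\le2\lambda .
\]
Fix $v$ and $s\ge2$, and consider the $s$-vertex subtrees $F$ of $G$ that contain $v$ and no vertex $u$ with $d_u<d_v$. Each is an image of one of at most $4^{s-1}$ rooted plane trees, with the root sent to $v$. Sum over the images of the other vertices, leaves first, leaving one child of the root until last. Each of the first $s-2$ sums is at most $2\lambda$. The image of the last child has degree at least $\gamma\Delta$, so its sum is at most $2\lambda d_v/\Delta$. Since $b_vd_v\le2\lambda$,
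\begin{equation}\label{trees}
\sum_F\prod_{u\in V(F)}b_u\le\frac{(8\lambda)^s}{\Delta}.
\end{equation}

{\em Step 3: blocked sets.} By $1-\epsilon^j\le jp$ and Lemma \ref{maps}, the probability that $S\in\cC$ is blocked is
\[
\pi(S)=\epsilon^{|\partial S|}\prod_{u\in S}\frac{1-\epsilon^{d_S(u)}}{1-x_u}\le\epsilon^{|\partial S|}\,8^{|S|}\tau(S)\prod_{u\in S}b_u .
\]
By (\ref{cut}) and (\ref{trees}), the sum of $\pi(S)$ over the sets in which $v$ has least degree is at most
\[
\frac{x_v}{\Delta}\sum_{s\ge2}(64\lambda e^{-\kappa\lambda})^s\le\frac{x_v}{2\Delta}.
\]
In particular every $\pi(S)$ is at most $1/2$, and $\prod_{S\in\cC}(1-\pi(S))\ge e^{-2W/\Delta}$.

{\em Step 4: choice of the root.} Let $a_r$ be the probability that the surviving component of $r$ has at most $k/2$ vertices. Then
\[
a_r\le x_r+\sum_{S\in\cC:\,r\in S}\tau(S)p^{|S|-1}\epsilon^{|\partial S|}.
\]
Each vertex lies in at most $(4\Delta)^{s-1}$ subtrees with $s$ vertices, and $\sum_{s\ge2}s(4\lambda)^{s-1}e^{-\kappa\lambda s}\le1/4$. So (\ref{cut}) gives $a_r\le x_r+1/4$. Summing over $r$ and grouping the sets by a vertex of least degree, it also gives $\sum_ra_r\le2W$.

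If $W\le k/4$, choose $r$ with $a_r\le2W/k\le1/2$. Otherwise choose $r$ of degree $\Delta$, so that $a_r\le e^{-\lambda}+1/4\le1/2$. In both cases $1-a_r\ge e^{-4W/k}$.

{\em Step 5: conclusion.} Conditioning on $\xi_v\le d_v$ lowers each $\xi_v$ stochastically. Hence the conditioned exploration from $r$ discovers more than $k/2$ vertices with probability at least $1-a_r$. If it does so and leaves a nonempty set undiscovered, then each component of that set is blocked. A singleton is never blocked, so these components belong to $\cC$. Harris's inequality now gives
\[
Q_r\ge(1-a_r)\prod_{S\in\cC}(1-\pi(S))\ge e^{-6W/\Delta}\ge\Pi^{6/\Delta},
\]
and Lemma \ref{heights} completes the proof.
\end{proof}

\begin{theorem}[Expanders]\label{expander}
There is a constant $C_\gamma$ such that every $\gamma$-expander with $\Delta\ge8/\gamma^2$ satisfies, for all $\epsilon\in(0,1)$,
\[
1-\Pi^{1-1/k}\le P_f(G,\epsilon)\le1-\Pi^{1+C_\gamma(1/\Delta+\ln k/k)} .
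\]
\end{theorem}
\begin{proof}
The lower bound is in Lemma \ref{heights}. For $\lambda\ge\lambda_0$ the upper bound follows from Lemma \ref{large}. For $\lambda<\lambda_0$ it follows from Lemmas \ref{heights} and \ref{small}, since $D\ge ke^{-\lambda_0}$.
\end{proof}

For example, a uniformly random simple graph with prescribed bounded degrees, all at least $3$, has w.h.p.\ conductance at least an absolute constant $\alpha>0$ \cite{BKW}. If $\Delta\le K\delta$, such a graph is an $(\alpha/K)$-expander. Theorem \ref{expander} therefore applies to these ensembles once $\Delta$ is large in terms of $K$.

\subsection{Dense graphs}

The term $\ln k$ in Lemma \ref{small} matters only when $\Delta>k/\ln k$. The next lemma will remove it for random graphs.

\begin{lemma}\label{dense}
Let $k$ be sufficiently large. Suppose that $\delta\ge(1-k^{-1/3})\Delta$ and that any two vertices have at least $k/(2\ln^2k)$ common neighbors. If $k^{-1/10}\le\lambda\le1$, then $Q_r\ge(\lambda/10)^{2k/\Delta}$ for every $r$.
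\end{lemma}
\begin{proof}
Call a probability {\em negligible} if it is $O(\exp(-k^c))$. Put $J=\lceil k^{1/4}\rceil$ and define three increasing events:
\begin{itemize}
\item $\cE_1$: for every $v$ and every integer $j\in[J,d_v-J]$, fewer than $j$ neighbors $u$ of $v$ have $h_u/d_u<j/d_v$;
\item $\cE_2$: every vertex has at least $J$ neighbors that the conditioned exploration from $r$ discovers;
\item $\cE_3$: no blocked set $S$ has $d_S(u)\le2J$ for all $u\in S$.
\end{itemize}
Suppose that all three hold and that the final undiscovered set $S$ is nonempty. Choose $v$ to maximize $d_S(v)/d_v$, and put $j=d_S(v)$. Then $j\le d_v-J$ by $\cE_2$. Every $u\in S$ has $h_u/d_u<d_S(u)/d_u\le j/d_v$, so $\cE_1$ forces $j<J$. But then $d_S(u)\le2J$ for all $u$, contrary to $\cE_3$. By Harris's inequality,
\begin{equation}\label{three}
Q_r\ge\Pr[\cE_1]\Pr[\cE_2]\Pr[\cE_3].
\end{equation}

Write $\phi_u(j)=\Phi_u(j/d_u)$, where $\Phi_u(y)=(e^{\lambda_uy}-1)/(e^{\lambda_u}-1)$ and $\lambda_u=\lambda d_u/\Delta\in[\lambda/2,1]$. On $[0,1]$ we have $\Phi_u'\le2$ and $\Phi_u''\ge\lambda/4$. Hence
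\begin{equation}\label{convex}
\Phi_u(y)\le y-\lambda y(1-y)/8 .
\end{equation}

{\em The event $\cE_1$.} Fix $v,j$ and put $y=j/d_v$, so that $d_vy(1-y)\ge J/2$. Since $\lambda J\to\infty$,
\[
\Pr[h_u<yd_u]\le\Phi_u(y)+2/\delta\le y-\lambda y(1-y)/10 .
\]
The number of such neighbors is thus dominated by a binomial variable with mean $j-\lambda d_vy(1-y)/10$ and variance at most $2d_vy(1-y)$. By Bernstein's inequality, it reaches $j$ with probability at most $e^{-c\lambda^2J}$. There are at most $k^2$ pairs $(v,j)$, so $\cE_1$ fails with negligible probability.

{\em The event $\cE_2$.} Given the history of the conditioned exploration, the variables $\xi_u$ of the undiscovered vertices are independent. If $u$ has failed $i$ tests, then
\begin{equation}\label{hazard}
\Pr[\xi_u\le i+j\mid\text{history}]=\frac{1-\epsilon^j}{1-\epsilon^{d_u-i}}\ge\frac jk,\qquad 0\le j\le d_u-i .
\end{equation}
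Run the first $m=\lceil k^{1/2}\rceil$ steps. By (\ref{basic}) and (\ref{hazard}), each test succeeds with conditional probability between $b=p/(1-e^{-\lambda})$ and $3/\Delta$. So, except with negligible probability, at most $k^{2/3}$ vertices are discovered in these steps.

Until that number is exceeded, the number of vertices discovered in a step dominates $\Bin(\delta-\lceil k^{2/3}\rceil,b)$. Since $(1-1/\Delta)(1+\lambda/2)\le\Delta b\le2$, this law has mean $\theta\in[1+\lambda/3,2]$. The survival probability $\zeta>0$ of the corresponding branching process satisfies $\zeta\ge\theta\zeta-\theta^2\zeta^2/2$, so $\zeta\ge\lambda/6$. Also, a sum of $m$ independent variables with this law exceeds $(1+\lambda/4)m$ except with negligible probability. Hence, with probability at least $\lambda/7$, the exploration lasts $m$ steps and leaves a set $X$ of at least $\lambda m/4$ discovered, unprocessed vertices.

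Condition on such a history, and let $v$ have fewer than $J$ discovered neighbors. Each vertex of $X$ shares at least $k/(2\ln^2k)-J$ undiscovered neighbors with $v$. The sum of $d_X(u)$ over the undiscovered neighbors $u$ of $v$ is therefore at least $|X|k/(3\ln^2k)$. Such a $u$, having failed $i$ tests, is eventually discovered if $\xi_u\le i+d_X(u)$. These events are independent, and by (\ref{hazard}) their expected number is at least $|X|/(3\ln^2k)\ge2J$. At least $J$ of them occur, except with negligible probability. A union bound over $v$ gives $\Pr[\cE_2]\ge\lambda/8$.

{\em The event $\cE_3$.} Put $t=(1-\lambda/10)/\Delta$. By (\ref{convex}) and $k^{-1/3}=o(\lambda)$, we have $\phi_u(j)\le jt$ for $j\le2J$. Couple the heights with the variables of Lemma \ref{linear} for $T=tI$, and use $\tr A^j\le k\Delta^{j-1}$. This gives
\[
\Pr[\cE_3]\ge\det(I-tA)=\exp\Bigl(-\sum_{j\ge1}\frac{t^j\tr A^j}{j}\Bigr)\ge(\lambda/10)^{k/\Delta}.
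\]
Substituting the three estimates in (\ref{three}) proves the lemma, since $k/\Delta\ge1$.
\end{proof}

\section{Cut-sets and connectivity in the ensemble}

Throughout this section $k$ is sufficiently large. For $1\le s\le k/2$, the expected number of $s$-vertex subtrees of $G\sim\cG_{k,n}$ is at most
\begin{equation}\label{subtrees}
\binom kss^{s-2}(n/N)^{s-1}\le ek(3d)^{s-1}.
\end{equation}
Given that a particular tree with vertex set $S$ is present, $|\partial S|$ is hypergeometric with mean
\begin{equation}\label{mean}
s(k-s)\frac{n-s+1}{N-s+1}\ge m_s:=s(1-s/k)(d-1).
\end{equation}

\subsection{Expansion}

\begin{lemma}\label{random}
There is an absolute constant $\gamma_0>0$ such that the following hold w.h.p.
\begin{enumerate}
\item[(a)] If $d\ge0.9\ln k$, then $\Delta\le8d$, at most $ke^{-d/16}$ vertices have degree below $d/2$, and $|\partial S|\ge\gamma_0\Delta|S|$ for all $S\in\cC$.
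\item[(b)] If $d\ge k/\ln k$, then $G$ satisfies the two hypotheses on the graph in Lemma \ref{dense}.
\end{enumerate}
\end{lemma}
\begin{proof}
Each degree is hypergeometric with mean $d$. So $\Pr[d_v\ge8d]\le e^{-8d}$ and $\Pr[d_v<d/2]\le e^{-d/8}$, and Markov's inequality gives the first two claims of (a).

For a small absolute $\eta>0$, the Chernoff bound shows that the variable in (\ref{mean}) is at most $\eta m_s$ with probability at most $e^{-0.99m_s}$. The expected number of $S\in\cC$ with $|\partial S|\le\eta m_{|S|}$ is therefore at most
\[
k\sum_{2\le s\le k/2}\bigl(3d\,e^{-0.99(1-s/k)(d-1)}\bigr)^s .
\]
The base of the power is at most $e^{-0.8d}\le k^{-0.72}$ for $s\le k/10$, and at most $1/2$ for the other $s$. So the expression tends to zero. Since $m_s\ge sd/3$ and $\Delta\le8d$, we may take $\gamma_0=\eta/24$.

In (b), the Chernoff bound puts all degrees within $k^{-1/3}d/3$ of $d$. Given the neighborhood of a vertex of such degree, its number of common neighbors with another vertex is hypergeometric with mean $(1+o(1))d^2/k$. Another Chernoff bound and a union bound over pairs finish the proof.
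\end{proof}

\subsection{Dependence on the number of edges}

Let $P_U(j)$ be the probability that a uniformly random graph on $V$ with $j$ edges is disconnected, and let $z(j)$ be its expected number of isolated vertices. Both are nonincreasing in $j$. Write $F''(j)=F(j+2)-2F(j+1)+F(j)$.

\begin{lemma}\label{smooth}
Uniformly for $\frac15k\ln k\le j\le3k\ln k$,
\[
z(j)=(1+o(1))ke^{-2j/k},\qquad|z''(j)|\le\frac{Cz(j)}{k^2},\qquad|P_U''(j)|\le\frac{C\min\{1,z(j)\}}{k^2}.
\]
\end{lemma}
\begin{proof}
The first two statements follow from $z(0)=k$ and
\begin{equation}\label{ratio}
\frac{z(j+1)}{z(j)}=1-\frac{k-1}{N-j}.
\end{equation}
For the third, take $H\sim\cG_{k,j}$ and two distinct uniformly random non-edges $e,e'$. If $\chi$ is the indicator of being disconnected, then
\[
P_U''(j)=\E[\chi(H+e+e')-\chi(H+e)-\chi(H+e')+\chi(H)].
\]
The integrand vanishes unless $H$ has at most three components and each of $e,e'$ joins two different components. Let $Y$ be the size of the second largest component, with $Y=0$ if $H$ is connected. With at most three components there are at most $2kY$ joining pairs, so $|P_U''(j)|\le C\E[Y^2]/k^2$.

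Apply (\ref{subtrees}) and (\ref{mean}) with $d=2j/k\in[0.4\ln k,6\ln k]$. For $s\le k/2$ we have $s(1-s/k)\ge1-1/k+0.4(s-1)$. The expected number of components of size $s$ is thus at most
\[
ek(3d)^{s-1}e^{-m_s}\le Cz(j)k^{-(s-1)/10}.
\]
As $z(j)\le k$, it follows that
\[
\E[Y^2]\le\sum_{s\ge1}s^2\min\{1,Cz(j)k^{-(s-1)/10}\}=O(\min\{1,z(j)\}).\qedhere
\]
\end{proof}

\section{Bounds on the network failure probability}

For $0\le a\le1$ and $|\eta|<1$, concavity of $t\mapsto1-a^t$ gives
\begin{equation}\label{concave}
|(1-a^{1+\eta})-(1-a)|\le|\eta|(1-a).
\end{equation}
A relative error in an exponent thus causes at most the same relative error in the failure probability.

\subsection{Expected network failure probability}

\begin{theorem}[Expected value]\label{expected}
There are absolute constants $C,k_0$ such that, for all $k\ge k_0$, $1\le n\le N$ and $0<\epsilon<1$, the expectation over $\cG_{k,n}$ satisfies
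\[
\Bigl(1-\frac{C\ln k}k\Bigr)(1-e^{-\Lambda})\le\E[P_f(G,\epsilon)]\le\Bigl(1+\frac{C\ln k}k\Bigr)(1-e^{-\Lambda}).
\]
\end{theorem}
\begin{proof}
The surviving graph has $M\sim\Bin(n,p)$ edges and is uniform given $M$. Hence $\E[P_f]=\E[P_U(M)]$ and $\Lambda=\E[z(M)]$. Put $\mu=np$.

We first treat the complete graph, which is a $\frac12$-expander. Let its edges survive with probability $q<1$, where $Nq\ge\frac14k\ln k$. Put $M'\sim\Bin(N,q)$ and $\Lambda'=\E[z(M')]=k(1-q)^{k-1}$. Here $\lambda\ge\frac12\ln k$ and $\Pi=(1-\Lambda'/k)^k$, and
\[
0\le e^{-\Lambda'}-\Pi\le(\Lambda')^2e^{-\Lambda'}/k\le2(1-e^{-\Lambda'})/k .
\]
Lemmas \ref{heights} and \ref{large} and (\ref{concave}) therefore give
\begin{equation}\label{complete}
\E[P_U(M')]=(1+O(1/k))(1-e^{-\Lambda'}).
\end{equation}

{\em Case 1: $\frac14k\ln k\le\mu\le2k\ln k$.} Take $q=\mu/N$, so that $\Lambda'=(1+o(1))ke^{-2\mu/k}\ge k^{-3}/2$. The variables $M$ and $M'$ have mean $\mu$ and variance at most $\mu$. Each lies within $k$ of $\mu$ except with probability $O(e^{-ck/\ln k})$.

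Let $j_0=\lfloor\mu\rfloor$, and subtract from $P_U$ the linear function that agrees with it at $j_0$ and $j_0+1$. This linear function has the same expectation at $M$ and at $M'$. By Lemma \ref{smooth}, the remainder at $j$ is $O((j-j_0)^2\min\{1,\Lambda'\}/k^2)$ for $|j-\mu|\le k$. It is bounded by a power of $k$ for all $0\le j\le N$. The same argument applies to $z$, and we obtain
\[
|\E[P_U(M)]-\E[P_U(M')]|\le\frac{C\ln k}k\min\{1,\Lambda'\},\qquad|\Lambda-\Lambda'|\le\frac{C\ln k}k\Lambda' .
\]
The claim follows from (\ref{complete}), (\ref{concave}) and $\min\{1,\Lambda'\}\le2(1-e^{-\Lambda'})$.

{\em Case 2: $\mu<\frac14k\ln k$.} Put $j_1=\lfloor0.3k\ln k\rfloor$. Then $M\le j_1$ except with probability $e^{-ck}$, so $\Lambda\ge z(j_1)/2\ge k^{1/3}$. Now take $Nq=\frac13k\ln k$. Then $\Pr[M'\ge j_1]\ge1/2$ and $\Lambda'=(1+o(1))k^{1/3}$, so (\ref{complete}) gives $1-P_U(j_1)=O(1/k)$. Thus $\E[P_f]$ and $1-e^{-\Lambda}$ both equal $1-O(1/k)$.

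{\em Case 3: $\mu>2k\ln k$.} Consider a list of $n$ copies of $\epsilon$ and $N-n$ copies of $1$. The number $f(m)$ is the average of the products over its $m$-element sublists. By Maclaurin's inequality, $f(m)^{1/m}$ is nonincreasing in $m$. In particular, $\Lambda\le k(1-\mu/N)^{k-1}\le k^{-3}$.

For $2\le s\le k/2$ we have $s(k-s)/(k-1)\ge3/2$. Concavity of the logarithm gives $\ln(2s)\ge\frac{2s-1}{k-1}\ln k$, so $k^{(s-1)/(k-1)}\le\sqrt{2s}$. Hence
\[
\sum_{2\le s\le k/2}\binom ksf(s(k-s))\le\sum_{2\le s\le k/2}\frac{k^s}{s!}\Bigl(\frac\Lambda k\Bigr)^{\frac{s(k-s)}{k-1}}\le\Lambda^{3/2}\sum_{s\ge2}\frac{(2s)^{s/2}}{s!}\le C\Lambda^{3/2}.
\]
The union bound over cuts gives $\E[P_f]\le\Lambda+C\Lambda^{3/2}$. Bonferroni's inequality for isolated vertices gives $\E[P_f]\ge\Lambda-\binom k2f(2k-3)\ge\Lambda-C\Lambda^{3/2}$, since $f(2k-3)\le f(2(k-2))$. The relative error is $O(k^{-3/2})$.
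\end{proof}

\subsection{Typical network failure probability}

\begin{theorem}[Typical value]\label{typical}
There is an absolute constant $C$ such that, for every $n=n(k)$, w.h.p.\ a graph $G\sim\cG_{k,n}$ satisfies
\[
1-\Pi^{1-1/k}\le P_f(G,\epsilon)\le1-\Pi^{1+Ck/n}
\]
for all $\epsilon\in(0,1)$ simultaneously. In particular, w.h.p.\ $P_f(G,\epsilon)=(1+O(k/n))(1-\Pi)$ uniformly in $\epsilon$.
\end{theorem}
\begin{proof}
If $G$ has an isolated vertex, then $P_f=1$ and $\Pi=0$, so equality holds. This happens w.h.p.\ when $d<0.9\ln k$ \cite{ER}. We may therefore assume that $d\ge0.9\ln k$, that $G$ has no isolated vertex, and that the conclusions of Lemma \ref{random} hold. None of these assumptions involves $\epsilon$. The graph is then a $\gamma_0$-expander with $\Delta\ge d$.

The lower bound is in Lemma \ref{heights}. The upper bound follows from Theorem \ref{expander} if $d\le k/\ln k$, and from Lemma \ref{large} if $\lambda\ge\lambda_0$. Let $d>k/\ln k$ and $\lambda<\lambda_0$, and take $r$ of degree $\Delta$. By Lemma \ref{heights} it suffices to show that $-\ln Q_r=O(D/d)$. We bound $D$ by (\ref{basic}) in three ranges.
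\begin{itemize}
\item If $\lambda<k^{-1/10}$, then $D\ge\frac1{10}k\ln k$, and Lemma \ref{small} suffices.
\item If $k^{-1/10}\le\lambda\le1$, then $D\ge ck\ln(10/\lambda)$, while Lemma \ref{dense} gives $-\ln Q_r\le(2k/d)\ln(10/\lambda)$.
\item If $1<\lambda<\lambda_0$, then $D\ge ck$. Monotonicity of $Q_r$ and Lemma \ref{dense} at $\lambda=1$ give $-\ln Q_r\le(2k/d)\ln10$.
\end{itemize}
The last assertion follows from (\ref{concave}).
\end{proof}

\section{Tightness and comparison of the bounds}

We now show that neither uniform error term can be reduced in order.

\begin{theorem}[Tightness]\label{tight}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item[(a)] For all sufficiently large $k$,
\[
\sup_{n,\epsilon}\Bigl|\frac{\E[P_f]}{1-e^{-\Lambda}}-1\Bigr|\ge\frac{c\ln k}k .
\]
\item[(b)] For every $n=n(k)$, w.h.p.\ $G\sim\cG_{k,n}$ has an isolated vertex or satisfies
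\[
\sup_\epsilon\Bigl|\frac{\ln(1-P_f)}{\ln\Pi}-1\Bigr|\ge\frac{ck}n .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Denote the supremum by $\eta_k$. Letting $\epsilon\to0$ gives $|P_U(j)-1+e^{-z(j)}|\le\eta_k$ for $1\le j\le N$. Take $M'\sim\Bin(N,q)$ with mean $\mu=\frac12k\ln k$, and put $Z=z(M')$, so that $\E[Z]=\Lambda'\to1$. Averaging over $M'$ and using (\ref{complete}) and the strict convexity of $e^{-x}$, we obtain
\[
\eta_k+O(1/k)\ge\E[e^{-Z}]-e^{-\Lambda'}\ge c\,\E[\min\{1,(Z-\Lambda')^2\}].
\]
By the central limit theorem, the events $M'\le\mu-\sqrt\mu$ and $M'\ge\mu+\sqrt\mu$ each have probability at least $0.1$. By (\ref{ratio}), every value of $Z$ on the first exceeds every value on the second by at least $\sqrt\mu/k$. So $|Z-\Lambda'|\ge\sqrt\mu/(2k)$ throughout one of them, and the right side is at least a constant times $\ln k/k$.

(b) As in Theorem \ref{typical}, assume that $d\ge0.9\ln k$, that $G$ has no isolated vertex, and that Lemma \ref{random}(a) holds. As $\epsilon\to1$ we have $R\sim\tau(V)p^{k-1}$ and $\Pi\sim p^k\prod_vd_v$. Hence $\ln R/\ln\Pi\to1-1/k$, which settles the case $d>k/2048$.

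Otherwise take $\lambda=1$ and $d_r=\Delta$. Then $\phi_v(1)\ge1/(2\Delta)$ for all $v$. Since $G$ is connected, the nonnegative matrix $L=(T_1A)_{V\setminus\{r\}}$ has spectral radius below one. By (\ref{sandwich}) and $\Delta\le8d$,
\[
-\ln Q_r\ge\sum_{j\ge1}\frac{\tr L^j}j\ge\frac{\tr L^2}2\ge\frac{n-\Delta}{4\Delta^2}\ge\frac k{1024d}.
\]
Thus $\ln(\Pi/R)=\ln(1-e^{-1})-\ln Q_r\ge k/(2048d)$. On the other hand,
\[
D\le\sum_v\ln(2\Delta/d_v)\le k\ln32+ke^{-d/16}\ln(16d)\le4k .
\]
It follows that $\ln R/\ln\Pi-1\ge1/(8192d)$.
\end{proof}

The expected and typical values can have different exponential orders, because $\ln(1/\epsilon)>1-\epsilon$.

\begin{corollary}\label{gap}
Fix $\epsilon\in(0,1)$, and suppose that $d/\ln k\to\infty$ and $d=o(k)$. Then
\[
\E[P_f(G,\epsilon)]=e^{-(1-\epsilon+o(1))d},\qquad\text{while w.h.p.}\qquad P_f(G,\epsilon)=e^{-(\ln(1/\epsilon)+o(1))d}.
\]
\end{corollary}
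\begin{proof}
Maclaurin's inequality gives $\Lambda\le ke^{-dp}$. By (\ref{ratio}) and Jensen's inequality, $\Lambda\ge k\bigl(1-\frac{k-1}{N-n}\bigr)^{np}=ke^{-(1+o(1))dp}$. Theorem \ref{expected} now gives the first formula. W.h.p.\ all degrees are $(1+o(1))d$, so $1-\Pi=\epsilon^{(1+o(1))d}$, and Theorem \ref{typical} gives the second.
\end{proof}

\section{Conclusion}

We have determined the expected and the typical network failure probability on $\cG_{k,n}$ as $k\to\infty$, for all edge counts and all failure rates, with uniform errors of optimal order. The key step was to factor out the isolated vertices exactly before estimating the other cut-sets.

We have not optimized the constants, so for very small networks the explicit bound (\ref{yw}) may still be preferable. Two questions remain open here. The first is whether the term $\ln k/k$ in Theorem \ref{expander} can be removed for all expanders, as it was for $\cG_{k,n}$. The second is what replaces the degree product, uniformly in $\epsilon$, for ensembles with heavy-tailed degrees.

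\end{document}
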